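# Q-Error Guarantees for Passive Cardinality Estimation under Arbitrary Query and Data Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Query optimizers need cardinality estimates that are correct within a factor, called the q-error. The theory of learning from query feedback bounds additive error instead, which says little about selective queries. We show that q-error learning of selection queries under drift is governed by one combinatorial parameter. The *novelty* $\nu_\rho$ of a history of queries and updates is the length of the longest list of query answers, each above a size floor, in which every answer has at most a $1/\rho^2$ fraction of its rows in the preceding ones.

On a domain of $N$ values, and for fixed $q>\rho>1$, a deterministic estimator that sees only queries and their cardinalities exceeds q-error $q$ at most $O(\nu_\rho\log N)$ times. Queries, insertions and deletions are unrestricted, and the bound has no further dependence on selectivity, table size or time. Conversely, for fixed $q<\rho$, every history can be thinned, by removing queries and rows, to force $\Omega(\nu_\rho)$ expected mistakes even from an estimator that knows the original history.

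The same algorithm nearly matches the worst-case q-error of any dynamic histogram on a finite grid, apart from logarithmically many mistakes per bucket written. For boxes on a grid of fixed dimension, it runs in polylogarithmic time per query with polylogarithmically more mistakes. No estimator that commits to a data distribution before seeing the query can achieve our novelty bound: on some static planar tables it makes exponentially more mistakes.

## 1 Introduction

A query optimizer compares plans using estimates of how many rows each subquery returns. The usual measure of an estimate $\hat c$ of a cardinality $c$ is its *q-error*, $\max\{\hat c/c,\,c/\hat c\}$. One reason is that, in standard cost models, a bound on q-error bounds the factor by which the chosen plan is suboptimal (Moerkotte et al., 2009).

Anonymous (n.d.) asked whether a learner that only watches queries and their cardinalities can remain effective while data and workload drift. Their algorithm, DUSS, maintains a distribution on a representative support set $\mathsf S$. On stable data, its selectivity estimate is off by more than $\varepsilon$ at most $O(\varepsilon^{-3}\log|\mathsf S|)$ times. It also tracks drift of roughly $\varepsilon^3$ per query.

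These guarantees are additive. Constant q-error at selectivity $\theta$ requires $\varepsilon=O(\theta)$, and the experiments in that paper, which report q-error, use $\varepsilon=10^{-4}$. The guarantees are also tied to the whole table: a complete turnover of a small, heavily queried set of rows falls within the error tolerance.

No unconditional q-error guarantee is possible, since queries with disjoint answers reveal nothing about one another. This suggests a sharper question: *are queries that return mostly new rows the only obstacle to passive estimation in q-error?*

**Our contributions.** We show that they are, up to a logarithmic factor on finite domains and an arbitrarily small change in the q-error threshold. Thresholds are treated as constants in this list.

1. We define novelty, which measures query drift and data drift together (Section 2). Our estimator, CLIPS (Section 3), makes $O(\nu_\rho\log N)$ mistakes at any threshold above $\rho$, on every history over a domain of size $N$ (Theorem 2.1).
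2. We prove a lower bound around every history. At any threshold below $\rho$, all estimators make $\Omega(\nu_\rho)$ expected mistakes on a random thinning of that history (Theorem 2.2).
3. For boxes on a grid of fixed dimension, we obtain polylogarithmic time per query at a polylogarithmic cost in mistakes. On infinite domains, ignoring running time, a Littlestone dimension replaces $\log N$ up to a logarithmic factor and is necessary. Finite VC-dimension suffices for independent queries whose distributions have bounded density ratios (Theorem 2.3).
4. Suppose that some histogram on a finite grid, maintained with full access to the data, has q-error at most $\rho$ on every query. Then CLIPS attains any threshold above $\rho$, except for logarithmically many mistakes per bucket written (Theorem 2.4).
5. Distribution-based estimators, even randomized ones, cannot achieve our novelty bound. On static planar tables of $n$ rows they can be forced into $\Omega(n)$ mistakes where CLIPS makes $O(\log n)$ (Theorem 2.5).

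**Related Work.** Hu et al. (2022) proved that selectivity functions are learnable with additive error, and Wu et al. (2025) treated signed measures and limited query shift. Zeighami & Shahabi (2024) studied drift when the updates are visible.

Apart from Anonymous (n.d.), the closest work is by Shen et al. (2026). They prove cumulative squared loss $O(\log N)$ on static tables, which gives $O(\theta^{-2}\log N)$ q-error mistakes among queries of selectivity at least $\theta$. For changing tables they bound additive regret against the best fixed table. Synopses with q-error guarantees are known when the data can be read (Moerkotte et al., 2009; 2014). We know of no earlier characterization of q-error for passive learners, even on static tables.

Our update rule comes from Winnow (Littlestone, 1988), which has been analyzed for shifting targets (Auer & Warmuth, 1998), attributes introduced on demand (Blum, 1992) and low thresholds (Sabato et al., 2015). Bhattacharya et al. (2023) use similar seeding and total-weight arguments to chase packing and covering constraints. Applied directly, these methods charge all rows at the same rate, giving about $\theta^{-1}\log N$ mistakes on a static table. CLIPS instead charges each row according to the size of the answers that need it, without knowing the rows or those sizes in advance. Planting light points inside a query also appears, as a heuristic, in the implementation of DUSS.

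Our charges resemble edge strengths (Benczúr & Karger, 1996) and sensitivities (Langberg & Schulman, 2010). Novelty is a robust relative of the star number (Hanneke & Yang, 2015), and of the non-redundancy and chain length that govern sparsification (Brakensiek & Guruswami, 2025). Judging optimality against subsets of an instance follows work on private estimation (Dick et al., 2023).

## 2 The Learning Model

Let $(\mathsf X,\mathsf R)$ be a range space, with domain $\mathsf X$ and query ranges $\mathsf R\subseteq2^{\mathsf X}$. A *history* $\mathcal H$ consists of queries $R_1,\dots,R_T\in\mathsf R$ and a finite set of *rows*. A row $r$ has a value $v(r)\in\mathsf X$ and a lifetime $I(r)$, the interval of rounds between its insertion and its deletion. Rows may share a value, and changing a value counts as a deletion and an insertion. The *answer* in round $t$ is
$$A_t=\{r: t\in I(r),\ v(r)\in R_t\}.$$

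Fix an integer *floor* $b\ge1$ and let $c_t=\max\{|A_t|,b\}$. The choice $b=1$ is the usual convention for empty answers. In round $t$ the estimator receives $R_t$, outputs $\hat c_t>0$, and then learns $|A_t|$. It never sees a row or an update. The round is a *$q$-mistake* if $\max\{\hat c_t/c_t,\,c_t/\hat c_t\}>q$.

Selections over a fixed join also give histories. The rows are the tuples of the unfiltered join, and each lifetime is the intersection of the lifetimes of the base tuples. Our upper bounds therefore apply to such queries, even when one base update changes most of the join.

### 2.1 Learning under arbitrary drift

**Novelty.** Let $\rho>1$. A list of rounds $t_1,\dots,t_m$, not necessarily in chronological order, is *$\rho$-novel* if for every $j$,
$$|A_{t_j}|\ \ge\ \rho^2\max\Big\{b,\ \Big|A_{t_j}\cap\bigcup_{i<j}A_{t_i}\Big|\Big\}.\tag{1}$$
The *novelty* $\nu_\rho(\mathcal H)$ is the largest length of such a list. Removing rounds from a history cannot increase it.

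Each member of a novel list has at least a $1-\rho^{-2}$ fraction of new rows. The following examples illustrate the definition.

- If the queries return $n$ distinct rows in total, then $\nu_\rho\le n/((\rho^2-1)b)$. For a static table of $n$ rows with $b=\theta n$, this is $O(1/\theta)$. Updates to rows that are never returned are free.
- Suppose each answer consists of at least $\alpha h$ of the $h$ most recent rows, and $U$ rows are inserted during the history. Then $\nu_\rho\le(1+U/h)/((1-\rho^{-2})\alpha)$, however large the table is.
- Suppose the answers have at most $n$ rows and form $m$ chains under inclusion, as in $m$ drill-down sessions. Within a chain, successive members of a novel list grow by a factor of at least $\rho^2$. Hence $\nu_\rho\le m\log_{\rho^2}n$.

**Our results.** The main upper bound holds for every history.

**Theorem 2.1.** *Let $|\mathsf X|=N<\infty$, $\rho>1$ and $\eta\in(0,1]$. There is a deterministic estimator whose number of $(1+\eta)\rho$-mistakes on any history $\mathcal H$ is*
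$$O\Big(\frac{\rho^2}{\eta^2}\,\nu_\rho(\mathcal H)\,\log\frac{2\rho N}{\eta}\Big).$$
*It uses $O(N\log n)$ operations per round, where $n\ge2$ bounds the cardinalities. It does not need to know $n$, $T$ or $\nu_\rho(\mathcal H)$.*

Operations are membership tests, table lookups and real arithmetic, including exponentials.

For the converse, a *$\rho$-thinning* of $\mathcal H$ is a history obtained by removing some rounds and some rows, so that each remaining answer keeps at least $\lfloor|A_t|/\rho^2\rfloor$ rows. Thinning introduces no new query, row or update.

**Theorem 2.2.** *Let $1\le q<\rho$ and $\gamma=\min\{1,\rho^2-q^2\}$. For every history $\mathcal H$ there is a distribution over $\rho$-thinnings, all of novelty at most $\nu_\rho(\mathcal H)$, on which every estimator makes at least $\gamma\,\nu_\rho(\mathcal H)/8$ expected $q$-mistakes. The estimator may be randomized and may know $\mathcal H$, the distribution and all queries in advance.*

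The two theorems use the same parameter at thresholds just above and just below $\rho$. The next theorem addresses the dependence on the domain. Let $L$ be the Littlestone dimension of the class $\{R\mapsto\mathbf 1[x\in R]:x\in\mathsf X\}$. This is the largest depth of a complete binary decision tree, with ranges as its tests, in which every leaf is reached by some point of $\mathsf X$.

**Theorem 2.3.** *Fix $q>\rho>1$, and write $\nu=\nu_\rho(\mathcal H)$.*

*(a) For boxes on the grid $[D]^d$, with $d$ fixed and $D\ge4$, an estimator makes $O(\nu\log^dD\,\log\log D)$ $q$-mistakes. It uses $O(\log^dD\,\log n)$ operations per round and $O(\log^dD)$ words of memory per mistake.*

*(b) If $1\le L<\infty$, an estimator makes $O(\nu L\log(\nu L+1))$ $q$-mistakes. For every integer $m\ge1$, every estimator makes at least $mL/2$ expected $q$-mistakes on some history of novelty at most $m$. If $L=\infty$, no finite bound holds even for novelty at most one.*

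*(c) Suppose any $m$ ranges induce at most $(m+1)^\delta$ membership patterns on $\mathsf X$, where $\delta\ge1$. Suppose the queries are independent, with $R_t\sim Q_t$ and $dQ_s/dQ_t\le\Gamma$ for all $s,t$. An estimator that knows $\delta$, $\Gamma$ and $T\ge2$, but not the $Q_t$, makes $O(\nu\,\Gamma^2\delta\log^3T)$ $q$-mistakes with probability at least $1-1/T$, simultaneously for all choices of rows.*

Parts (b) and (c) make no claim about running time. For boxes on $[D]^d$, binary search gives $L\ge d\lfloor\log_2D\rfloor$, so Theorem 2.1 is worst-case optimal there up to a factor depending only on $\rho$ and $\eta$. Part (c) covers boxes, balls and halfspaces in $\mathbb R^d$, with $\delta=O(d)$, and needs no representative support.

### 2.2 Comparison with distribution-based models

A *dictionary* $\Phi$ is a set of functions $\phi:\mathsf R\to[0,\infty)$, called *atoms*. It has *width* $k$ if at most $k$ atoms are nonzero on any one query. A *dynamic synopsis* is a finite set of *entries* $g$, each with an atom $\phi_g$, a weight $w_g>0$ and an interval of rounds $I_g$. Entry $g$ contributes
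$$y_{g,t}=w_g\,\phi_g(R_t)\,\mathbf 1[t\in I_g]$$
in round $t$, and the synopsis estimates $\max\{b,\sum_gy_{g,t}\}$.

For a histogram, $\phi_g(R)$ is the fraction of a bucket that lies in $R$. Creating a bucket or changing its count makes one new entry. Weighted samples are also synopses of this form.

**Our results.** Passive feedback suffices to compete with any such synopsis, even one chosen in hindsight.

**Theorem 2.4.** *Let $\Phi$ be a known dictionary of width $k$, and let $\rho\ge1$ and $\eta\in(0,1]$. There is a deterministic estimator with the following property. If some dynamic synopsis over $\Phi$ with $B$ entries has q-error at most $\rho$ in every round, then the estimator makes $O(\rho^2\eta^{-2}B\log(2\rho k/\eta))$ mistakes at threshold $(1+\eta)\rho$.*

For histograms with arbitrary, possibly overlapping, box buckets on $[D]^d$, we have $\log k\le2d\log D$. The running time is at least linear in the number of nonzero atoms.

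Call an estimator *distribution-based* if it chooses a nonnegative measure $\mu_t$ before seeing $R_t$ and then outputs $\max\{b,\mu_t(R_t)\}$. DUSS as analyzed by its authors, scaled by the table size, is an example. No such estimator satisfies Theorem 2.1.

**Theorem 2.5.** *Let $b=1$, let $q\ge2$ be an integer, and let $n$ be a positive multiple of $20q^4$. Consider any distribution-based estimator, possibly randomized, using arbitrary Borel measures on $\mathbb R^2$. There are a static table of $n$ rows in $[n]\times\{-1,1\}$ and at most $n^2$ rectangle queries on which it makes at least $n/(640q^6)$ expected $q$-mistakes. This history has $\nu_\rho\le1$ for every $\rho>1$.*

On the same history, Theorem 2.1 gives $O(\log n)$ mistakes at any fixed threshold above one.

## 3 CLIPS: Online Cardinality Learning Algorithm

**Overview.** In an additive model, mass added for a large answer can ruin the estimates of many small answers. CLIPS (*CLIpped Particle Set*) limits this effect by clipping each contribution at the scale of the estimate being computed.

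The algorithm takes a dictionary of width $k$ and parameters $\rho\ge1$ and $\eta\in(0,1]$. Set
$$q=(1+\eta)\rho,\qquad\kappa=\eta/8.$$
It maintains a set of *particles*, initially empty. Particle $i$ has an atom $\phi_i$, a fixed scale $\lambda_i>0$ and a changing weight $\omega_i>0$.

**Prediction.** For a query $R$ and a number $\tau>0$, let
$$a_i(R,\tau)=\min\Big\{1,\frac{\lambda_i\phi_i(R)}{\tau}\Big\},\qquad F(R,\tau)=\sum_i\omega_i\,a_i(R,\tau).$$
The function $F(R,\cdot)$ is continuous, nonincreasing and tends to zero. CLIPS outputs
$$\hat c_t=\min\{\tau\ge qb:\ F(R_t,\tau)\le1\}.\tag{2}$$
Above the floor, the estimate thus solves $\hat c=\sum_i\omega_i\min\{\hat c,\lambda_i\phi_i(R)\}$.

**Weight-update.** The state changes only after a $q$-mistake.

- *Underestimate* ($c_t>q\hat c_t$). Put $\tau_t=c_t/q$. For each atom $\phi$ with $\phi(R_t)>0$, create a particle of weight $\kappa^2/k$. Its scale $\lambda$ is the integer power of two with $\tau_t/4<\lambda\phi(R_t)\le\tau_t/2$. Then multiply every weight $\omega_i$, old or new, by $e^{\kappa a_i(R_t,\tau_t)}$.
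- *Overestimate* ($\hat c_t>qc_t$). Put $\tau_t=qc_t$, and multiply every weight $\omega_i$ by $e^{-\kappa a_i(R_t,\tau_t)}$.

**Implementation.** Particles with the same atom and scale receive the same multipliers, so it suffices to store their total weight. If the atoms are $\{0,1\}$-valued, only $O(\log n)$ scales occur. After grouping the relevant particles by scale, $F(R_t,\cdot)$ has $O(\log n)$ pieces of the form $\alpha+\beta/\tau$, and (2) can be solved directly. A round then takes $O(k\log n)$ operations once the nonzero atoms are listed. Each mistake adds $O(k)$ words of memory.

## 4 Analysis of CLIPS

We compare CLIPS with a synopsis that may have many entries, provided that most of them are needed only as small parts of large answers.

**Certificates.** A *$\rho$-certificate* is a dynamic synopsis together with a *charge* $\sigma_g\ge0$ for each entry. Entry $g$ is *eligible* in round $t$ if $0<y_{g,t}\le\sigma_gc_t/\rho$. We require two conditions.

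- **(C1)** In every round, $\sum_gy_{g,t}\le\rho c_t$.
- **(C2)** In every round with $c_t>\rho^2b$, the eligible entries contribute at least $c_t/\rho$ in total.

The *cost* of the certificate is $S=\sum_g\sigma_g$. The following lemma is proved in Appendix A.

**Lemma 4.1.** *If a history has a $\rho$-certificate of cost $S$ over the dictionary used by CLIPS, then CLIPS makes at most*
$$16\kappa^{-2}\,S\,\ln(16\rho^2k/\kappa^3)$$
*mistakes at threshold $(1+\eta)\rho$.*

The proof uses only the numbers $\phi(R_t)$. The lemma therefore also holds for atoms whose values depend on earlier queries.

### 4.1 Arbitrary data and arbitrary queries

A dictionary is *complete* for a query sequence if, for every $x\in\mathsf X$, some atom equals $\mathbf 1[x\in R_t]$ in all rounds.

**Lemma 4.2.** *Let $\rho>1$. Over a complete dictionary, every history has a $\rho$-certificate of cost at most $\rho^2\nu_\rho(\mathcal H)$.*

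*Proof.* Scan the rounds in nondecreasing order of $|A_t|$, maintaining a set $Y$ of rows that is initially empty. If $|A_t|\ge\rho^2\max\{b,|A_t\cap Y|\}$, select round $t$ and add $A_t$ to $Y$. The selected rounds form a novel list, so there are at most $\nu_\rho(\mathcal H)$ of them.

For a row $r$ in the final set $Y$, let $s(r)$ be the selected round that added it. Create an entry with weight $\rho$, interval $I(r)$, the atom representing $v(r)$, and charge $\rho^2/|A_{s(r)}|$. The rows added by one selected round have total charge at most $\rho^2$, which gives the cost bound.

The total contribution in round $t$ is $\rho|A_t\cap Y|\le\rho c_t$, so (C1) holds.

For (C2), suppose $c_t>\rho^2b$, so that $c_t=|A_t|$. Immediately after $t$ is scanned, at least $c_t/\rho^2$ rows of $A_t$ lie in $Y$, whether or not $t$ was selected. By the scanning order, each such row has $|A_{s(r)}|\le c_t$. Its charge is therefore at least $\rho^2/c_t$ and its contribution is $\rho$, so it is eligible. Together these rows contribute at least $c_t/\rho$. ∎

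*Proof of Theorem 2.1.* Run CLIPS with the $N$ atoms $R\mapsto\mathbf 1[x\in R]$, and combine Lemmas 4.1 and 4.2. ∎

*Proof of Theorem 2.3(a).* Take $\eta=\min\{1,q/\rho-1\}$, and enlarge the grid so that $D=2^h$. Decomposing each side into maximal dyadic intervals partitions a query box into at most $(2h)^d$ dyadic boxes. For each dyadic box $G$, let $\phi_G(R)$ be $1$ if $G$ is a part of this partition of $R$, and $0$ otherwise. This dictionary has width $(2h)^d$, and
$$\mathbf 1[x\in R]=\sum_{G\ni x}\phi_G(R),$$
where the sum has $(h+1)^d$ terms.

Replace each entry from Lemma 4.2 by one entry for every dyadic box containing its value, keeping the weight, interval and charge. In any round where the original entry contributed, exactly one copy contributes the same amount. In other rounds no copy contributes. We obtain a certificate of cost at most $(h+1)^d\rho^2\nu$. Lemma 4.1 and the implementation in Section 3 give the stated bounds. ∎

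Parts (b) and (c) use small complete dictionaries for infinite domains, constructed in Appendix C.

### 4.2 Competing with data access

*Proof of Theorem 2.4.* Give every entry of the synopsis charge $\rho^2$. Since its q-error is at most $\rho$, (C1) holds. In particular $y_{g,t}\le\rho c_t$, so every entry with a positive contribution is eligible.

If $c_t>\rho^2b$, the synopsis estimates at least $c_t/\rho>b$. Its estimate then equals $\sum_gy_{g,t}$, which proves (C2). Apply Lemma 4.1 with $S=\rho^2B$. ∎

The dictionary of all box buckets on a grid includes the single points. A single run of CLIPS with this dictionary therefore satisfies both the novelty bound and the histogram bound.

## 5 Summary and Limitations

On finite domains, and at fixed thresholds, each unit of novelty costs a passive learner at most logarithmically many q-error mistakes. At a slightly smaller threshold, mistakes proportional to the novelty are unavoidable on thinnings of the same history.

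The thinning in Theorem 2.2 cannot be omitted. If one query is repeated while its rows are gradually replaced, the novelty is large, yet repeating the previous count is accurate. The theorem concerns estimators that must remain accurate when queries and rows are left out. For joins, it removes result tuples rather than base tuples.

We do not claim optimal dependence on $\rho$ and $\eta$. Our bounds count mistakes and do not certify any individual estimate. Queries with duplicate elimination are not covered, and we have not evaluated CLIPS experimentally.

## References

Anonymous. Learned cardinality estimation under query and data distribution drift. Manuscript under review, n.d.

P. Auer and M. K. Warmuth. Tracking the best disjunction. *Machine Learning*, 32, 1998.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

A. A. Benczúr and D. R. Karger. Approximating s-t minimum cuts in $\tilde O(n^2)$ time. In *STOC*, 1996.

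S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. In *FOCS*, 2023. arXiv:2304.01889.

A. Blum. Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9, 1992.

J. Brakensiek and V. Guruswami. Redundancy is all you need. In *STOC*, 2025.

T. Dick, A. Kulesza, Z. Sun, and A. T. Suresh. Subset-based instance optimality in private estimation. In *ICML*, 2023.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

X. Hu, Y. Liu, H. Xiu, P. K. Agarwal, D. Panigrahi, S. Roy, and J. Yang. Selectivity functions of range queries are learnable. In *SIGMOD*, 2022.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

G. Moerkotte, T. Neumann, and G. Steidl. Preventing bad plans by bounding the impact of cardinality estimation errors. *PVLDB*, 2(1), 2009.

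G. Moerkotte, D. DeHaan, N. May, A. Nica, and A. Böhm. Exploiting ordered dictionaries to efficiently construct histograms with q-error guarantees in SAP HANA. In *SIGMOD*, 2014.

S. Sabato, S. Shalev-Shwartz, N. Srebro, D. Hsu, and T. Zhang. Learning sparse low-threshold linear classifiers. *JMLR*, 16, 2015.

F. Shen, D. Panigrahi, and S. Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895, 2026.

C. Wu, M. Heidari, A. Grama, and W. Szpankowski. Expected worst case regret via stochastic sequential covering. *TMLR*, 2023.

P. Wu, H. Xu, R. Marcus, and Z. G. Ives. A practical theory of generalization in selectivity learning. *PVLDB*, 18(6), 2025.

S. Zeighami and C. Shahabi. Theoretical analysis of learned database operations under distribution shift through distribution learnability. In *ICML*, 2024.

## A Proof of Lemma 4.1

Let $M_+$ and $M_-$ count the underestimates and overestimates, and let $M=M_++M_-$. In a mistake round write $a_{i,t}=a_i(R_t,\tau_t)$. We first bound the total weight from above, and then use the certificate to show that certain weights must grow.

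**Total weight.** In an underestimate, $\tau_t>\hat c_t$. Hence $F(R_t,\tau_t)\le1$ before particles are created, and $F(R_t,\tau_t)\le1+\kappa^2$ afterwards. For $a\in[0,1]$ we have $e^{\kappa a}-1\le a(e^\kappa-1)$. Since $\kappa\le1/8$, the round adds total weight at most
$$\kappa^2+(e^\kappa-1)(1+\kappa^2)\le\kappa+2\kappa^2 .$$

In an overestimate, $qb\le\tau_t<\hat c_t$, so $F(R_t,\tau_t)>1$ by (2). Since $1-e^{-\kappa a}\ge a(1-e^{-\kappa})$, the round removes total weight at least $1-e^{-\kappa}\ge\kappa-\kappa^2/2$.

The total weight starts at zero and stays nonnegative. Thus $(1+2\kappa)M_+\ge(1-\kappa/2)M_-$, which gives
$$M_--M_+\le2\kappa M.\tag{3}$$
Let $\bar\omega_i$ be the largest weight that particle $i$ ever has. It is at most the total weight ever added to that particle, so
$$\sum_i\bar\omega_i\le(\kappa+2\kappa^2)M_+\le2\kappa M.\tag{4}$$

**Linking entries to particles.** For the analysis only, each entry $g$ holds at most one *link* at a time. A link points to a particle $i$ with $\phi_i=\phi_g$ and has *mass* $u=w_g/\lambda_i$. Initially there are no links.

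Links are opened only in an underestimate $t$, after the new particles are created and before the weights are multiplied. At that moment, consider each eligible entry $g$ that has no link or has a link of mass less than $y_{g,t}/\tau_t$. Close its link, if it has one, and open a link to the particle just created for $\phi_g$. By the choice of scale, the new mass satisfies
$$2y_{g,t}/\tau_t\le u<4y_{g,t}/\tau_t.\tag{5}$$
The last link of $g$ is closed after the last round of $I_g$. Since $I_g$ is an interval, a link of $g$ is open only during $I_g$.

By (5), successive links of an entry more than double in mass. Eligibility gives $y_{g,t}/\tau_t\le(1+\eta)\sigma_g\le2\sigma_g$, so each has mass below $8\sigma_g$. All links of $g$ together thus have mass at most $16\sigma_g$.

Let $U_i$ be the total mass of the links ever opened to particle $i$. They are all opened in the round that creates $i$. By (5) and (C1), $U_i\le4\rho c_t/\tau_t=4\rho q$. Therefore
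$$\sum_iU_i\le16S,\qquad U_i\le8\rho^2.\tag{6}$$

**Progress in each mistake.** A link from $g$ to $i$ of mass $u$ that is open during the multiplication in round $t$ satisfies
$$u\,a_{i,t}=\min\{u,\ y_{g,t}/\tau_t\}.$$

In an underestimate, $c_t>q\hat c_t\ge q^2b>\rho^2b$, so (C2) applies. Every eligible entry has a link with $u\ge y_{g,t}/\tau_t$. Summing over the open links gives
$$\sum u\,a_{i,t}\ge\frac{c_t/\rho}{c_t/q}=1+\eta.$$
In an overestimate, (C1) gives
$$\sum u\,a_{i,t}\le\frac{\rho c_t}{qc_t}=\frac1{1+\eta}\le1-\frac\eta2.$$

**Combining the bounds.** When a link opens, its particle has weight $\kappa^2/k$. When it closes, the weight is at most $\bar\omega_i$. In between, each mistake changes $\ln\omega_i$ by $\pm\kappa a_{i,t}$. Multiply these changes by the mass of the link and sum over all links. Using (3) and $\eta=8\kappa$, we obtain
$$\sum_iU_i\ln\frac{k\bar\omega_i}{\kappa^2}\ \ge\ \kappa\Big[(1+\eta)M_+-\Big(1-\frac\eta2\Big)M_-\Big]\ \ge\ \kappa\Big(\frac\eta2-2\kappa\Big)M=2\kappa^2M.\tag{7}$$

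For $U_i>0$, the inequality $\ln x\le x$ and (6) give
$$U_i\ln\frac{k\bar\omega_i}{\kappa^2}=U_i\ln\frac{\kappa\bar\omega_i}{2U_i}+U_i\ln\frac{2kU_i}{\kappa^3}\le\frac{\kappa\bar\omega_i}2+U_i\ln\frac{16\rho^2k}{\kappa^3}.$$
By (4) and (6), the left side of (7) is therefore at most $\kappa^2M+16S\ln(16\rho^2k/\kappa^3)$. Rearranging proves the lemma. ∎

## B Lower Bound around Every History

We prove Theorem 2.2. The difficulty is that answers overlap, so an exact count can leak information about other counts. We find many rounds whose counts can be set independently.

Take a novel list of length $m=\nu_\rho(\mathcal H)$, and denote its answers, in list order, by $A_1,\dots,A_m$. Define
$$O_j=A_j\cap\bigcup_{i<j}A_i,\qquad P_j=A_j\setminus O_j,\qquad\ell_j=\lfloor|A_j|/\rho^2\rfloor.$$
By (1), $\ell_j\ge\max\{b,|O_j|\}$. The sets $P_j$ are pairwise disjoint, and $P_i\cap A_j=\emptyset$ whenever $i>j$.

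**Choosing the rounds.** Put each index in a set $J_0$ independently with probability $\gamma/2$. Let
$$f_j=\sum_{i\in J_0,\ i<j}|P_i\cap A_j|,\qquad J=\{j\in J_0:f_j<\gamma\ell_j\}.$$
The variable $f_j$ is independent of the event $j\in J_0$, and $\mathbb Ef_j=\gamma|O_j|/2\le\gamma\ell_j/2$. Markov's inequality gives $\Pr[j\in J]\ge\gamma/4$. Fix an outcome with $|J|\ge\gamma m/4$, and remove from $\mathcal H$ every round that is not indexed by $J$.

For $j\in J$ set $h_j=|A_j|-f_j$. Then
$$h_j>(\rho^2-\gamma)\ell_j\ge q^2\ell_j.\tag{8}$$

**Choosing the rows.** We claim that any targets $z_j\in\{\ell_j,h_j\}$, $j\in J$, can be met exactly by removing rows. Process $J$ in list order, and at step $j$ remove rows only from $P_j$.

Before step $j$, the set $P_j$ is intact and at least $h_j$ rows of $A_j$ remain. Removing all of $P_j$ would leave at most $|O_j|\le\ell_j$ rows. Removing a suitable number of rows of $P_j$ therefore leaves exactly $z_j$. Later steps do not touch $A_j$, which proves the claim.

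The resulting history is a $\rho$-thinning. It has at most $m$ rounds, so its novelty is at most $m$.

**Counting mistakes.** Choose the targets independently and uniformly. The queries do not depend on this choice, and the counts are independent in whatever chronological order they are revealed. Both possible counts in a round are at least $b$. By (8), no estimate is within a factor $q$ of both. Each remaining round is thus a mistake with probability at least $1/2$, and the expected number of mistakes is at least $|J|/2\ge\gamma m/8$. ∎

## C Bounds for Infinite Domains

Throughout this appendix, CLIPS uses $\eta=\min\{1,q/\rho-1\}$, and constants depend on $q$ and $\rho$.

**Theorem 2.3(b), upper bound.** We use the following result of Ben-David et al. (2009). Let a class of binary functions have Littlestone dimension $L$, and let $m\ge1$. There are at most $\sum_{i\le L}\binom mi\le(m+1)^L$ deterministic online rules, each seeing only the instances, such that on any sequence of at most $m$ instances, every function in the class is reproduced exactly by some rule.

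Work in phases with budgets $m=1,2,4,\dots$. Each phase starts a fresh copy of CLIPS whose atoms are these rules, and ends when that copy has made $m$ mistakes. The value of an atom on $R_t$ is the rule's output on $R_t$ after it has read the queries on which the copy has erred so far.

Consider the history formed by the mistake rounds of a completed phase. Its novelty is at most $\nu$, and the dictionary is complete for its $m$ queries. Since correct rounds change nothing, CLIPS errs in every round of this history. Lemmas 4.1 and 4.2 give $m=O(\nu L\log(m+1))$, and hence $m=O(\nu L\log(\nu L+1))$. The budgets double, so the total number of mistakes has the same order. ∎

**Theorem 2.3(b), lower bound.** Fix a decision tree of depth $L$ in which every leaf is reached by some point. The history has $m$ independent epochs. In each epoch, choose a uniformly random leaf and a point $x$ that reaches it. Insert $\lfloor q^2b\rfloor+1$ rows of value $x$, ask the $L$ queries on the path to the leaf, and then delete the rows.

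Given the past, each $c_t$ is equally likely to be $b$ or $\lfloor q^2b\rfloor+1$. Each round is therefore a $q$-mistake with probability at least $1/2$. All nonempty answers in an epoch coincide, so the novelty is at most $m$. If $L=\infty$, use one epoch with a tree of arbitrary depth. ∎

**Theorem 2.3(c).** We construct a dictionary that is complete with high probability. This adapts the stochastic sequential covers of Wu et al. (2023). By appending independent queries from $Q_T$, we may assume that $T$ is a power of two. Put
$$\ell=\big\lceil(1+\Gamma^2)(2\delta+2)\ln(T+1)\big\rceil.$$
Call the query sequence *good* if the following holds for each $m\in\{1,2,4,\dots,T/2\}$: any two points that agree on $R_1,\dots,R_m$ disagree on fewer than $\ell$ of $R_{m+1},\dots,R_{2m}$.

Fix $m$ and condition on the unordered pairs $\{R_i,R_{m+i}\}$, $i\le m$. The orders within the pairs are independent. By the density bound, either order of two distinct ranges has probability at most $\Gamma^2/(1+\Gamma^2)$.

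There are at most $(T+1)^{2\delta}$ pairs of membership patterns on these ranges. For two given patterns to violate the condition, at least $\ell$ of the unordered pairs must contain exactly one range that separates them, and that range must come second in each such pair. This has probability at most
$$e^{-\ell/(1+\Gamma^2)}\le(T+1)^{-2\delta-2}.$$
A union bound over the patterns and over $m$ shows that the sequence is good with probability at least $1-1/T$.

For each $E\subseteq[T]$ with $|E|\le1+\ell\log_2T$, define an atom as follows. In round $1$ it outputs $\mathbf 1[1\in E]$. Before each block of rounds $m+1,\dots,2m$, it uses a fixed rule to pick a point consistent with its own earlier outputs, or an arbitrary point if there is none. During the block it outputs that point's membership bit, flipped in the rounds that belong to $E$.

On a good sequence, induction over the blocks shows that every $x\in\mathsf X$ is reproduced by some $E$, with fewer than $\ell$ flips per block. The dictionary is then complete, and its size $k$ satisfies $\ln k=O(\Gamma^2\delta\log^3T)$. Goodness does not depend on the rows, so Lemmas 4.1 and 4.2 finish the proof. ∎

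## D Lower Bound for Distribution-Based Models

We prove Theorem 2.5. Write $n=20q^4h$, and split $[n]$ into $K=4q^2h$ blocks of $r=5q^2$ consecutive integers. Give each block $j$ an independent uniform sign $s_j$. For every $u$ in block $j$, the table has one row at $(u,s_j)$.

**Queries.** We use three kinds.

- The $n$ *narrow* queries $[u-\frac12,u+\frac12]\times[-1,1]$ each return one row.
- The *wide* query, their union, returns all $n$ rows.
- Let $G_j$ be the union of the narrow queries of block $j$. The *probe* of block $j$ is whichever of the closed upper and lower halves of $G_j$ contains no row.

In each round, choose uniformly among $n+2$ options: one of the narrow queries, the wide query, or the probe of a uniformly random block that has not been probed. Stop after $h$ probes or after $T=h(n+2)/2\le n^2$ rounds, whichever comes first. Only the wide query returns more than one row, so $\nu_\rho\le1$ for all $\rho>1$.

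**One round.** Condition on the past observations and on the measure $\mu$ chosen by the estimator. If $\mu$ has q-error above $q$ on some narrow query or on the wide query, the round is a mistake with probability at least $1/(n+2)$.

Otherwise $\mu(G_j)\le qr$ for every $j$, and $\sum_j\mu(G_j)\ge n/q=Kr/q$. Call block $j$ *heavy* if $\mu(G_j)\ge r/(2q)$. The other blocks contribute at most $Kr/(2q)$ to the sum, so there are at least $K/(2q^2)=2h$ heavy blocks. Fewer than $h$ blocks have been probed. A random unprobed block is therefore heavy with probability at least $h/K=1/(4q^2)$.

One half of a heavy $G_j$ has measure at least $r/(4q)>q$. The sign of an unprobed block is independent of everything observed, so this half is the probe with probability $1/2$. In that case $c_t=1$ and the estimator errs. In both cases, then, the round is a mistake with probability at least $1/(8q^2(n+2))$.

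**All rounds.** The expected number of probes in $T$ rounds is at most $h/2$. By Markov's inequality, each of the $T$ rounds takes place with probability at least $1/2$. The expected number of mistakes is thus at least
$$\frac T2\cdot\frac1{8q^2(n+2)}=\frac h{32q^2}=\frac n{640q^6}.$$
The table and the queries were drawn independently of the estimator's randomness, so some fixed choice of them attains this bound. ∎
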